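# The Size of the Duality Gap for Kernels with Finitely Many Poles

Claude

*Autonomous unpublished manuscript*

Let $(a_{ij})$ be a finite matrix with non-negative entries, and let $b_i>0$, $c_j\ge 0$. The supremum of $\sum c_ju_j$ under $u_j\ge0$, $\sum_j a_{ij}u_j\le b_i$ equals the infimum of $\sum b_iv_i$ under $v_i\ge 0$, $\sum_i a_{ij}v_i\ge c_j$. Ohtsuka [8] extended this duality to measures on compact spaces.

We study his problem for metrizable spaces and non-negative data. Throughout, $X$ and $Y$ are compact metrizable spaces, and $\Phi:X\times Y\to[0,\infty]$ and $g:X\to(0,\infty]$ are lower semicontinuous. The potential of a measure$^{1)}$ $\nu$ on $X$ is $\Phi\nu(y)=\int\Phi(x,y)\,d\nu(x)$. Let $\mathscr M$ consist of the measures $\mu$ on $Y$ with $\int\Phi(x,y)\,d\mu(y)\le g(x)$ for all $x$. For $f:Y\to[0,\infty]$ put

$$M(f)=\sup_{\mu\in\mathscr M}\int f\,d\mu ,\qquad M'(f)=\inf\Big\{\int g\,d\nu;\ \Phi\nu\ge f\text{ on }Y\Big\}.$$

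The first value is defined for universally measurable $f$, and the second for all $f$. By [8, Theorem 3(i)], $M(f)=M'(f)$ if $f$ is finite, strictly positive and upper semicontinuous and $M(f)<\infty$.

Without upper semicontinuity the two values can differ. We ask by how much.

The answer depends on the number of singularities in a row of the kernel. Call $y$ a *pole* of $x$ unless $\Phi$ is finite and jointly continuous at $(x,y)$, and let $P(x)$ be the set of poles of $x$. We shall use three conditions:

$(P_{\rm fin})$ Every $P(x)$ is finite. No uniform bound is required.

$(P_1)$ Every $P(x)$ has at most one point.

$(+)$ For every $y$ there is $x$ with $\Phi(x,y)>0$ and $g(x)<\infty$.

A kernel on $X\times X$ which is finite and continuous off the diagonal satisfies $(P_1)$. Condition $(+)$ is weaker than condition (ii) of [8].

Under $(P_{\rm fin})$ we shall prove that

$$M(f)\le M'(f)\le 2M(f)$$

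for every Borel, and indeed every Suslin,$^{2)}$ function $f\ge0$. The constant 2 is attained. Under $(P_1)$ and $(+)$ there is no gap for the indicator of an analytic set, so that all analytic sets are capacitable. For each bounded Suslin function $f\not\equiv0$ we also find the exact supremum of $M'(f)/M(f)$ among problems satisfying $(+)$, under $(P_1)$, under $(P_{\rm fin})$, and with no restriction on the poles.

For indicators, the equality $M=M'$ is a classical subject. It compares capacity with an *encombrement* in the sense of Choquet [1]. The closest work is that of Fuglede [3]. He proved the equality for compact sets and all lower semicontinuous kernels, and passed to analytic sets under regularity hypotheses, notably the continuity principle, which make potentials quasi-continuous. Capacitability for special classes of symmetric kernels is treated by Kishi [7] and Fuglede [4], and Ohtsuka's program is pursued by Yamasaki [9], [10]. We assume no symmetry and no continuity, maximum or energy principle. As far as we know, capacitability in this generality is new, and the size of the gap has not been determined before.

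---

1) Measures are finite non-negative Radon measures, and $|\nu|$ is the total mass. We agree that $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

2) A function $f:Y\to[0,\infty]$ is called Suslin if $\{f>t\}$ is analytic for every real $t$. Such a function is universally measurable.

---

The proofs use a third value,$^{3)}$ defined for every $f\ge0$:

$$L(f)=\inf\Big\{\liminf_{n}\int g\,d\nu_n;\ \liminf_n\Phi\nu_n\ge f\text{ on }Y\Big\}.$$

It is enough to treat $g\equiv1$. Indeed, let

$$\tilde X=\{(x,t);\ 0\le t\le 1/g(x)\},\qquad \tilde\Phi((x,t),y)=t\,\Phi(x,y),\qquad \tilde g\equiv 1 .$$

The space $\tilde X$ is compact and metrizable, $\tilde\Phi$ is lower semicontinuous, and every pole of $(x,t)$ is a pole of $x$. The class $\mathscr M$ and condition $(+)$ are unchanged. If $\tilde\nu$ is a measure on $\tilde X$, the projection $\nu$ of $t\tilde\nu$ has the same potential, and $\int g\,d\nu\le|\tilde\nu|$. Conversely, if $\int g\,d\nu<\infty$, the image of $g\nu$ under $x\mapsto(x,1/g(x))$ has potential $\Phi\nu$ and mass $\int g\,d\nu$. Thus $M$, $M'$ and $L$ are unchanged. *In all lemmas and proofs we take $g\equiv1$.*

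The three functionals are increasing and positively homogeneous. Adding measures shows that $M'$ is countably subadditive and that $L(f+h)\le L(f)+M'(h)$. The theorems of Tonelli and Fatou give

$$M(\Phi\nu)\le|\nu|,\qquad M(\liminf f_n)\le\liminf M(f_n),\qquad M\le L\le M' .$$

Potentials are lower semicontinuous, and $\Phi\nu\le\liminf\Phi\nu_n$ if $\nu_n\to\nu$ vaguely. If $L(f)<a<\infty$, passage to a subsequence therefore provides measures with

$$\nu_n\to\nu\ \text{vaguely},\qquad \max(f,\Phi\nu)\le G:=\liminf\Phi\nu_n,\qquad M(G)\le|\nu|<a. \tag{1}$$

Let $Y_+$ be the open set of those $y$ for which $\Phi(\cdot,y)\not\equiv0$. All potentials vanish outside $Y_+$, and $(+)$ means that $Y_+=Y$. Let $\mathscr U$ be the class of finite upper semicontinuous functions $u\ge0$ which vanish outside a compact subset of $Y_+$. We need Ohtsuka's theorem in the following form.

LEMMA 1. *If $u\in\mathscr U$, then $M(u)=L(u)=M'(u)<\infty$. If $u_n\in\mathscr U$ decrease to $u$, then $M(u_n)\to M(u)$.*

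PROOF. Let $u$ vanish outside the compact set $K\subset Y_+$, which we may suppose non-empty. By lower semicontinuity and compactness, some finitely supported $\sigma$ has $\Phi\sigma\ge1$ on $K$. Hence $\mu(K)\le|\sigma|$ for $\mu\in\mathscr M$. The theorem of [8] quoted above, applied on $X\times K$ to $u+\varepsilon$, gives $M'(u)\le M(u)+\varepsilon|\sigma|<\infty$. This proves the first assertion.

For the second, take such a $K$ for $u_1$. Choose $\mu_n\in\mathscr M$ carried by $K$ with $\int u_n\,d\mu_n\ge M(u_n)-1/n$. A subsequence converges vaguely to some $\mu\in\mathscr M$. By upper semicontinuity, $\int u_k\,d\mu\ge\lim M(u_n)$ for every $k$. Hence $M(u)\ge\int u\,d\mu\ge\lim M(u_n)$. The opposite inequality is clear.

---

3) This is the analogue of Martio's $AM$-modulus; see [6]. It is shown there that the $AM$-modulus is in general not continuous along increasing sequences. Compare Lemma 4 below.

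---

Fix finite continuous kernels $\Phi_j\ge0$ increasing to $\Phi$, and put $R_j=\Phi-\Phi_j$. For compact $K\subset Y$ and $\eta>0$, let $W_j(K,\eta)$ be the interior of

$$\{x;\ R_j(x,y)\le\eta\ \text{ for all }y\in K\}.$$

These open sets increase with $j$, and

$$P(x)\cap K=\emptyset\quad\text{implies}\quad x\in\bigcup_jW_j(K,\eta). \tag{2}$$

Indeed, for each $y\in K$ some $R_j$ is less than $\eta$ at $(x,y)$, and hence, by continuity, on a neighbourhood of $(x,y)$. Finitely many of these neighbourhoods cover $\{x\}\times K$, and the $R_j$ decrease.

Given a measure $\sigma$ on $X$, define for Borel sets $E\subset Y$

$$\kappa_\sigma(E)=\sigma(\{x;\ P(x)\cap E\ne\emptyset\}).$$

The set $\{(x,y);\,y\in P(x)\}$ is Borel, so the set measured here is analytic. The function $\kappa_\sigma$ is finite, increasing and countably subadditive. Under $(P_{\rm fin})$,

$$E_n\downarrow\emptyset\quad\text{implies}\quad\kappa_\sigma(E_n)\to0, \tag{3}$$

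because a finite set meets only finitely many $E_n$.

Consider the Borel sets $E$ which, for every $\varepsilon>0$, lie between a compact set $K$ and an open set $U$ with $\kappa_\sigma(U\setminus K)<\varepsilon$. By (3) and subadditivity they form a $\sigma$-algebra containing the closed sets. So all Borel sets have this property. The theorems of Lusin and Egorov then hold for $\kappa_\sigma$, since their usual proofs use only this regularity, (3) and countable subadditivity.

In the classical convergence theorem, $\liminf\Phi\nu_n$ exceeds $\Phi\nu$ only on a set of capacity zero. This can fail for our kernels. The next lemma takes its place by estimating the cost of covering the excess.

LEMMA 2. *Assume $(P_{\rm fin})$. Let $\sigma_n\to\sigma$ vaguely, let $j_n\to\infty$, and put $e=\liminf_n R_{j_n}\sigma_n$. Then*

$$M'(e1_E)\le\kappa_\sigma(E)\quad\text{for every Borel set }E\subset Y,$$

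*and $M'(\infty\cdot1_{\{e=\infty\}})=0$.*

PROOF. Write $\kappa=\kappa_\sigma$, $c=\sup|\sigma_n|$ and $e_m=\inf_{n\ge m}R_{j_n}\sigma_n$. The $e_m$ are Borel functions which vanish outside $Y_+$ and increase to $e$. We first show that

$$M'(e_m1_E)\le\kappa(E). \tag{4}$$

Let $K\subset Y_+$ be compact and $\eta>0$. By (2), for some $j$ the closed set $C=X\setminus W_j(K,\eta)$ has $\sigma(C)<\kappa(K)+\eta$. Since $\limsup\sigma_n(C)\le\sigma(C)$, there is $n\ge m$ with $j_n\ge j$ and $\sigma_n(C)<\kappa(K)+\eta$. On $K$ we have

$$e_m\le R_j\sigma_n\le \Phi(\sigma_n|_C)+c\eta .$$

Hence $M'(e_m1_K)\le\kappa(K)+\eta+c\eta M'(1_K)$. As $M'(1_K)<\infty$, (4) holds for $K$.

Let $U\subset Y_+$ be open. Write it as the union of compact sets $K_i$ with $K_i\subset\operatorname{int}K_{i+1}$. By (3) we may pass to a subsequence with $\sum_i\kappa(U\setminus\operatorname{int}K_i)<\varepsilon$. The compact sets $K_1$ and $K_{i+1}\setminus\operatorname{int}K_i$ cover $U$, so $M'(e_m1_U)\le\kappa(U)+\varepsilon$. Thus (4) holds for $U$. For a Borel set $E$ it follows by enclosing $E\cap Y_+$ in an open set $U\subset Y_+$ with $\kappa(U)\le\kappa(E)+\varepsilon$.

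Now let $h$ be a finite Borel function with $0\le h\le e$, and let $0<t<1$. The sets $B_m=\{e_m<th\}$ decrease to $\emptyset$. Choose $m_1<m_2<\cdots$ with $\sum\kappa(B_{m_i})<\varepsilon$. Then

$$t\,h1_E\le e_{m_1}1_E+\sum_i e_{m_{i+1}}1_{B_{m_i}} .$$

By (4), $tM'(h1_E)\le\kappa(E)+\varepsilon$. Therefore $M'(h1_E)\le\kappa(E)$.

Taking $h=N1_{\{e=\infty\}}$ and $E=Y$, and letting $N\to\infty$, we get $M'(1_{\{e=\infty\}})=0$. Countable subadditivity gives the second assertion. The first follows on taking $h=e1_{\{e<\infty\}}$.

As a consequence, the excess can be confined to one compact set at arbitrarily small cost.

LEMMA 3. *Assume $(P_{\rm fin})$. Let $\nu_n$ and $\nu_n'$ both converge vaguely to $\nu$. Let $f_n\ge 0$ be Borel functions increasing to $F$, with $f_n\le\max(\Phi\nu_n,\Phi\nu'_n)$. For every $\varepsilon>0$ there are a compact set $K\subset Y_+\cap\{0<F<\infty\}$ and a measure $\tau$ with $|\tau|<\varepsilon$ such that $F|_K$ is continuous, $f_n\to F$ uniformly on $K$, and*

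$$F\le\Phi\nu+\Phi\tau\qquad\text{on }Y\setminus K .$$

*In particular $F1_K\in\mathscr U$.*

PROOF. For fixed $j$, both $\Phi_j\nu_n$ and $\Phi_j\nu_n'$ tend uniformly to $\Phi_j\nu$. Hence there are $j_n\to\infty$ and $\delta_n\to0$ with

$$\max(\Phi_{j_n}\nu_n,\Phi_{j_n}\nu_n')\le\Phi\nu+\delta_n .$$

Put $\sigma_n=\nu_n+\nu'_n$ and $\sigma=2\nu$, and define $e$ as in Lemma 2. Then $f_n\le\Phi\nu+\delta_n+R_{j_n}\sigma_n$, so $F\le\Phi\nu+e$.

The Borel set $E=\{\Phi\nu<F<\infty\}$ lies in $Y_+$. By the theorems of Lusin and Egorov there is a compact set $K\subset E$, with $\kappa_\sigma(E\setminus K)<\varepsilon$, on which $F$ is continuous and $f_n\to F$ uniformly. At a point outside $E$, either $F\le\Phi\nu$ or $e=\infty$. Thus

$$F\le\Phi\nu+e1_{E\setminus K}+\infty\cdot1_{\{e=\infty\}}\qquad\text{on }Y\setminus K .$$

By Lemma 2, the sum of the last two terms is majorized by the potential of a measure of mass less than $\varepsilon$.

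Although $M'$ may jump along an increasing sequence, $L$ does not.

LEMMA 4. *Assume $(P_{\rm fin})$. If arbitrary functions $f_m\ge0$ increase to $f$, then $L(f_m)\to L(f)$.*

PROOF. Let $\sup L(f_m)<a<\infty$ and $\varepsilon>0$. It suffices to show that $L(f)\le a+3\varepsilon$. For each $m$, (1) gives measures $\nu_{m,n}\to\nu_m$ $(n\to\infty)$ such that $G_m=\liminf_n\Phi\nu_{m,n}$ satisfies

$$\max(f_m,\Phi\nu_m)\le G_m,\qquad M(G_m)\le|\nu_m|<a .$$

The measures of mass at most $a$ form a compact metrizable space in the vague topology. Fix a metric on it. After passing to a subsequence in $m$, we may suppose that $\nu_m\to\nu$.

For fixed $m$, apply Lemma 3 to the functions $\inf_{k\ge n}\Phi\nu_{m,k}$, with both sequences of measures equal to $(\nu_{m,n})_n$. We obtain $K_m$ and $\tau_m$ with $|\tau_m|<2^{-m}\varepsilon$. Take $\eta_m>0$ with $\eta_mM'(1_{K_m})<2^{-m}\varepsilon$. Then take $\nu'_m=\nu_{m,n}$ with $n$ so large that $|\nu_m'|<a$, that $\nu_m'$ is within $1/m$ of $\nu_m$, and that $\Phi\nu'_m\ge G_m-\eta_m$ on $K_m$. Thus $\nu'_m\to\nu$ as well. The Borel functions

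$$w_m=\min\big(G_m,\ \max(\Phi\nu_m,\Phi\nu_m')\big)$$

satisfy

$$\Phi\nu_m\le w_m\le G_m\le w_m+\Phi\tau_m+\eta_m1_{K_m}.$$

Put $w=\liminf w_m$ and $r=\sum_m(\Phi\tau_m+\eta_m1_{K_m})$. Then

$$f\le w+r,\qquad M'(r)\le2\varepsilon,\qquad \Phi\nu\le w,\qquad M(w)\le a .$$

Apply Lemma 3 again, now to the functions $\inf_{k\ge m}w_k$ and the sequences $\nu_m$, $\nu_m'$. It gives $u=w1_K\in\mathscr U$ and $\tau$ with $|\tau|<\varepsilon$ and

$$w\le\max(u,\Phi\nu)+\Phi\tau .$$

Let compact sets $C_j$ increase to $Y_+$. The functions $v_j=\max(u,1_{C_j}\Phi_j\nu)$ belong to $\mathscr U$, do not exceed $w$, and increase to $\max(u,\Phi\nu)$. By Lemma 1, $M'(v_j)=M(v_j)\le a$. So there are measures $\rho_j$ with $\Phi\rho_j\ge v_j$ and $|\rho_j|\le a+1/j$. They show that $L(\max(u,\Phi\nu))\le a$. Consequently $L(f)\le a+3\varepsilon$.

We can now identify $M$ with the relaxed dual value.

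THEOREM 1. *Assume $(P_{\rm fin})$. Then $M(f)=L(f)$ for every Suslin function $f$.*

PROOF. We must show that $L(f)\le M(f)$. If $f(y)>0$ for some $y\notin Y_+$, then $M(f)=\infty$, because every point measure at $y$ belongs to $\mathscr M$. So let $f$ vanish outside $Y_+$. By Lemma 4 we may further suppose that $f\le N<\infty$ and that $f$ vanishes outside a compact set $C\subset Y_+$.

For $S\subset C\times[0,N]$ put $f_S(y)=\sup\{t;\,(y,t)\in S\}$, with $\sup\emptyset=0$, and let $\gamma(S)=L(f_S)$. The function $\gamma$ is increasing, and by Lemma 4 it is continuous along increasing sequences. If $S$ is compact, then $f_S\in\mathscr U$. If compact sets $S_n$ decrease to $S$, then $f_{S_n}$ decreases to $f_S$, so $\gamma(S_n)\to\gamma(S)$ by Lemma 1.

The set $A=\{(y,t)\in C\times[0,N];\ t<f(y)\}$ is analytic, and $f_A=f$. Choquet's theorem$^{4)}$ and Lemma 1 give

$$L(f)=\gamma(A)=\sup_S\gamma(S)=\sup_S M(f_S)\le M(f),$$

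where $S$ runs through the compact subsets of $A$.

---

4) We use it in this form [2]. Let $\gamma$ be an increasing function on the subsets of a compact metrizable space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then, for analytic $A$, $\gamma(A)$ is the supremum of $\gamma$ over the compact subsets of $A$. The treatment of capacities as functionals is due to Choquet and Fuglede; see [2], [4].

---

The bound announced at the beginning follows.

THEOREM 2. *Assume $(P_{\rm fin})$. Then $M(f)\le M'(f)\le2M(f)$ for every Suslin function $f$.*

PROOF. Let $M(f)<a<\infty$. By Theorem 1 we can choose $\nu_n$, $\nu$ and $G$ as in (1). Lemma 3, applied to $\inf_{k\ge n}\Phi\nu_k$ with $\nu_n'=\nu_n$, gives

$$f\le G\le G1_K+\Phi\nu+\Phi\tau,\qquad G1_K\in\mathscr U,\qquad|\tau|<\varepsilon .$$

By Lemma 1, $M'(G1_K)=M(G1_K)<a$. Hence $M'(f)\le2a+\varepsilon$.

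In particular, under $(P_{\rm fin})$ the dual problem is feasible whenever $M(f)<\infty$. Moreover, if an analytic set is null for every $\mu\in\mathscr M$, then some $\nu$ with $\int g\,d\nu<\infty$ has infinite potential at all its points.

The factor 2 can be lowered according to the size of the jumps of $f$. For bounded $f$, let $\bar f$ be its least upper semicontinuous majorant.

THEOREM 3. *Assume $(+)$. Let $f$ be a bounded Suslin function and $0\le\theta\le1$. Suppose that either* (i) *$(P_{\rm fin})$ holds and $f\ge\theta\bar f$ on $Y$, or* (ii) *$(P_1)$ holds and $f\ge\theta\bar f$ on $\{f>0\}$. Then*

$$M'(f)\le(2-\theta)M(f).$$

PROOF. Let $M(f)<a<\infty$ and $\varepsilon>0$. Using Theorem 1, choose $\nu_n$, $\nu$ and $G$ as in (1). Put $F=\min(G,\bar f)$ where $G\ge\theta\bar f$, and $F=0$ elsewhere. This is a Borel function, and

$$f\le F\le\bar f,\qquad M(F)<a,\qquad F\ge\theta\bar f\ \text{ on }\{F>0\}.$$

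Lemma 3, applied to $\min(F,\inf_{k\ge n}\Phi\nu_k)$ with $\nu_n'=\nu_n$, gives $K$ and $\tau$. Let $h=F$ on $K$ and $h=\theta F$ outside $K$. Then

$$f\le F\le h+(1-\theta)(\Phi\nu+\Phi\tau).$$

Since $M'(1)<\infty$ by $(+)$ and Lemma 1, it is enough to prove that

$$M'(h)\le a+\varepsilon M'(1)+\varepsilon. \tag{5}$$

Under (i), the function $v=\max(F1_K,\theta\bar f)$ belongs to $\mathscr U$, and $h\le v\le F$. So $M'(h)\le M(v)<a$.

Assume (ii). We claim that for every open set $V\supset K$ there is a measure $\rho$ with

$$|\rho|<a,\qquad \Phi\rho+\varepsilon>F\ \text{ on }K,\qquad\Phi\rho+\varepsilon\ge\Phi\nu\ \text{ on }K':=Y\setminus V. \tag{6}$$

Take $\eta>0$ with $(2+a)\eta<\varepsilon$. By $(P_1)$, no $P(x)$ meets both $K$ and $K'$. By (2) and compactness, there is $j$ with

$$X=W_j(K,\eta)\cup W_j(K',\eta).$$

Choose a continuous function $\chi:X\to[0,1]$ equal to 1 outside $W_j(K,\eta)$ and to 0 outside $W_j(K',\eta)$. The measures

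$$\lambda_n=\chi\nu_n+(1-\chi)\nu$$

converge vaguely to $\nu$. For large $n$ we therefore have $|\nu_n|<a$, $|\lambda_n|<a$ and

$$\Phi_j\lambda_n+\eta\ge\max(\Phi_j\nu_n,\Phi_j\nu)\ \text{ on }Y,\qquad \Phi\nu_n+\eta\ge F\ \text{ on }K .$$

On $K$ we have $R_j((1-\chi)\nu_n)\le a\eta$, whence $R_j\nu_n\le R_j\lambda_n+a\eta$. On $K'$ we have $R_j(\chi\nu)\le a\eta$, whence $R_j\nu\le R_j\lambda_n+a\eta$. Adding the estimates for $\Phi_j$ and $R_j$ shows that $\rho=\lambda_n$ satisfies (6).

Starting with $V_0=Y$, choose $\rho_i$ by (6) for $V=V_{i-1}$, and put

$$V_i=V_{i-1}\cap\{\Phi\rho_i+\varepsilon>\theta\bar f\}.$$

This set is open. It contains $K$, because $F>0$ on $K$ and hence $F\ge\theta\bar f$ there. The inequality

$$\Phi\rho_i+\varepsilon+\Phi\tau\ge h$$

holds on $K$ by (6), on $V_i\setminus K$ by the definition of $V_i$, and outside $V_{i-1}$ by (6) and Lemma 3. It can thus fail only on $V_{i-1}\setminus V_i$, and these sets are disjoint. Summing over $i\le N$, we get

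$$(N-1)h\le\sum_{i=1}^N\Phi\rho_i+N\varepsilon+N\Phi\tau .$$

Therefore $(N-1)M'(h)\le N(a+\varepsilon M'(1)+\varepsilon)$. Letting $N\to\infty$ proves (5).

COROLLARY. *Assume $(P_1)$ and $(+)$. Let $A\subset Y$ be analytic, and let $u\ge0$ be finite and upper semicontinuous on $Y$. Then $M(u1_A)=M'(u1_A)$. Moreover,*

$$\sup_{K\subset A,\ K\text{ compact}}M(1_K)=\inf_{U\supset A,\ U\text{ open}}M(1_U)=M'(1_A).$$

PROOF. The function $f=u1_A$ equals $\bar f$ wherever it is positive, so Theorem 3(ii) applies with $\theta=1$. The supremum equals $M(1_A)$ by the inner regularity of measures. The infimum is at least $M(1_A)$. It is at most $M'(1_A)$, for if $\Phi\nu\ge1_A$ and $0<t<1$, then $U=\{\Phi\nu>t\}$ is open, contains $A$, and has $M(1_U)\le|\nu|/t$.

REMARK 1. The corollary applies, for example, to $\Phi(x,y)=k(x-y)$ on a compact subset of $\mathbb R^d$, with $g\equiv1$. Here $k\ge0$ may be any lower semicontinuous function which is finite and continuous off the origin and has $k(0)>0$.

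It is also a minimax theorem. Assume only $(P_1)$, and apply it to $\Phi+1$ and $g\equiv 1$. For every non-empty analytic set $A$ we obtain

$$\inf_\mu\,\sup_{x\in X}\int\Phi(x,y)\,d\mu(y)=\sup_\nu\,\inf_{y\in A}\int\Phi(x,y)\,d\nu(x),$$

where $\mu$ and $\nu$ run through the probability measures on $A$ and on $X$ respectively.

It remains to show that Theorem 3 is sharp, and this is so for each individual $f$.

THEOREM 4. *Fix $Y$ and a bounded Suslin function $f\not\equiv0$ on $Y$. Put*

$$\alpha=\inf_{\{f>0\}}f/\bar f,\qquad\beta=\inf_{\{\bar f>0\}}f/\bar f .$$

*Let $(X,\Phi,g)$ vary subject to our standing assumptions, $(+)$ and $M(f)>0$. Then*

$$\sup\frac{M'(f)}{M(f)}=\begin{cases}2-\alpha&\text{under }(P_1),\\ 2-\beta&\text{under }(P_{\rm fin}),\\ 1/\beta&\text{with no condition on the poles,}\end{cases}$$

*where $1/0=\infty$. The second value is unchanged if at most two poles are allowed for each $x$.*

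PROOF. The first two upper bounds are given by Theorem 3. If $\beta>0$, Lemma 1 gives $M'(f)\le M'(\bar f)=M(\bar f)\le M(f)/\beta$, which is the third.

The ratio 1 occurs for $\Phi\equiv1$. For the lower bounds it is therefore enough to consider points $q$ with $\bar f(q)>0$ and $t=f(q)/\bar f(q)<1$. Take $q_k\to q$ with $q_k\ne q$ and $f(q_k)\to\bar f(q)$.

There is a continuous function $h>0$ with $h\ge f$ and $h(q)=\bar f(q)$. It is obtained by insertion between the upper semicontinuous function $\max(\bar f,\bar f(q))$ and the lower semicontinuous function equal to $\bar f(q)$ at $q$ and to $\sup f$ elsewhere.

Let $d$ be a metric on $Y$, and write $\psi_n^{z,s}(y)=\min(1,s+n\,d(y,z))$. Let $X=\{1,2,\dots,\infty\}$, $g\equiv1$ and $\Phi(x,y)=h(y)\varphi_x(y)$, with one of the following choices.

(a) If $t>0$, put $\delta=t$, $\varphi_n=\psi_n^{q,\delta}$ and $\varphi_\infty=1_{Y\setminus\{q\}}$.

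(b) If $t=0$, take any $\delta\in(0,1)$ and a point $p$ with $f(p)>0$. With $s=f(p)/h(p)$, put $\varphi_n=\psi_n^{p,s}\psi_n^{q,\delta}$ and $\varphi_\infty=1_{Y\setminus\{p,q\}}$.

(c) For any $\delta\in(t,1)$, put $\varphi_n=\psi_n^{q,\delta}$ and $\varphi_\infty\equiv\delta$.

In each case $\Phi$ is bounded and lower semicontinuous, $\Phi(1,\cdot)>0$, and only $x=\infty$ has poles. In (a) the only pole is $q$, and in (b) the only poles are $p$ and $q$. Since $\Phi$ is bounded and $f\le\lim_n\Phi(n,\cdot)$, we have $0<M(f)\le1$.

Let $\Phi\nu\ge f$, and put $c=\nu(X\setminus\{\infty\})$. Evaluation at $q$ in case (a), and at $p$ in case (b), gives $c\ge1$. In both cases, evaluation at $q_k$ and dominated convergence give $c\delta+\nu(\{\infty\})\ge1$. Hence

$$|\nu|\ge1+c(1-\delta)\ge2-\delta .$$

In case (c), evaluation at $q_k$ gives $\delta|\nu|\ge1$ in the limit. Letting $\delta\downarrow t$ in (b) and (c), and then varying $q$, we obtain the three lower bounds.

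REMARK 2. If $f$ is the indicator of an analytic set which is not closed, then $\alpha=1$ and $\beta=0$. The three suprema are then $1$, $2$ and $\infty$. Thus the corollary fails as soon as two poles are allowed. Taking $Y$ countable, we see that no constant can serve in Theorem 2 if even one point of $X$ may have countably many poles.

REMARK 3. Equality occurs in Theorem 2, and $(+)$ cannot be omitted from the corollary. Let $X=\{1,2,\dots,\infty\}$, and let $Y$ be $X$ with an isolated point $p$ added. For finite $k$, put $\Phi(x,k)=2^{-k}$ if $k\le x$. Put $\Phi(x,p)=1$ for finite $x$, and $\Phi=0$ in all other cases. The only singular point is $(\infty,p)$. Let $g\equiv1$, $f(k)=2^{-k}$, $f(\infty)=0$ and $f(p)=1$. Then $f$ is continuous and $M(f)=1$. The inequality $\Phi\nu\ge f$ requires $\nu(\{\infty\})\ge1$ and $\nu(X\setminus\{\infty\})\ge1$, so $M'(f)=2$.

REMARK 4. Both assumptions on $g$ are needed in Theorem 2. Let $X=\{0,1\}$, $Y=[0,1]$, $\Phi(0,y)=y$, $\Phi(1,y)=1$, $g(x)=x$ and $f=1_{(0,1]}$. Then $M(f)=0$ and $M'(f)=1$. So $g$ cannot be allowed to vanish.

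Nor can upper semicontinuity of $g$ replace lower semicontinuity, as it does in [8, Theorem 4]. Let $X=Y=\{1,2,\dots,\infty\}$, let $\Phi$ be the indicator of $\{y\le x,\ y<\infty\}$, and let $f$ be the indicator of $\{y<\infty\}$.$^{5)}$ Then $(P_1)$ holds. If $g=1$ at the finite points and $g(\infty)=N>1$, then $M(f)=1$ and $M'(f)=N$.

REMARK 5. Theorem 2 does not extend to all universally measurable $f$, even for the Newtonian kernel on a closed cube in $\mathbb R^3$ with $g\equiv1$. By [11], the cube contains a set $A$ of Hausdorff dimension 3 which is null for every atomless measure. Such a set is universally measurable, and $M(1_A)=0$ because the members of $\mathscr M$ have no atoms. But $M'(1_A)>0$, since a Newtonian polar set in $\mathbb R^3$ has dimension at most 1.

---

5) This is Wald's game of naming the larger number; see [5]. The kernels in Theorem 4 and Remark 3 are variations on it.
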